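# Lower Bounds and Near-Optimal Estimators for the Mean Absolute Deviation in the Heteroscedastic Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strobl and Lasko extract the error terms of the heteroscedastic noise model $Y=m(X)+\varepsilon\sigma(X)$ by estimating the conditional mean $m$ and the conditional mean absolute deviation (MAD) $\sigma$. We ask how far the second step can be improved. Let $X$ have a density on $[0,1]^d$ bounded above and below, let $m$ and $\sigma$ be Hölder of orders $\alpha$ and $\beta$ with $\sigma$ bounded below, and let $\varepsilon$ have an unknown sub-Gaussian distribution. We prove that the minimax error for $\sigma$ is $n^{-\min\{\alpha/d,\ \beta/(2\beta+d)\}}$ up to logarithms. For uniformly bounded error densities, the lower bound holds with $2\alpha/(d+\alpha)$ in place of $\alpha/d$, and we match it when $\alpha\le1$ or $d\le3$. Whenever the mean determines these exponents, the MAD is polynomially harder to estimate than the standard deviation.

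## 1 Introduction

Root causal inference attributes a patient's disease to the error terms of a structural equation model. These terms are not observed, so an algorithm must recover them from data. Strobl and Lasko [1] do this under the *heteroscedastic noise model* (HNM)
$$Y=m(X)+\varepsilon\sigma(X),\qquad \mathbb E\varepsilon=0,\quad \mathbb E|\varepsilon|=1,\tag{1}$$
where $X$ contains the $d$ parents of $Y$, and $\varepsilon$ is independent of $X$ with an unknown distribution. Their Partial-Out algorithm fits $m$ by least squares and then regresses held-out absolute residuals on $X$ to obtain $\sigma$. They prefer the MAD to the standard deviation (SD) on practical grounds.

The choice looks like a convention, since the two functions differ by a constant factor. That constant turns out to be expensive.

Consider for example two patients with nearly the same parents. Subtracting their responses removes the mean, and squaring the difference gives an estimate of twice the variance. The MAD has no such shortcut. It responds to fine features of the error density at the mean, and even a group of similar patients may not reveal where those features lie relative to the mean.

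> We quantify this obstacle for the Hölder classes and sub-Gaussian errors of Section 2.1:
>
> 1. We prove a lower bound for all estimators of the MAD, in every dimension and at every smoothness (Section 3.1).
> 2. We show that the held-out absolute residuals of a linear smoother have polynomially larger worst-case bias than the new term in this bound, for unrestricted errors and for bounded error densities (Section 3.2).
> 3. We attain the lower bound up to logarithms when the shape of the error distribution is unrestricted. We do the same for bounded error densities when $\alpha\le1$ or $d\le3$ (Section 4).

The table gives the case of a constant $\sigma$, ignoring logarithms.

| Target | Minimax error | Smoothness for $n^{-1/2}$ |
|---|---|---|
| SD | at most $n^{-\min\{2\alpha/d,\,1/2\}}$ | $\alpha\ge d/4$ suffices |
| MAD, bounded error density | at least $n^{-\min\{2\alpha/(d+\alpha),\,1/2\}}$; attained if $\alpha\le1$ or $d\le3$ | $\alpha\ge d/3$ is necessary, and sufficient if $d\le3$ |
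| MAD, unrestricted shape | $n^{-\min\{\alpha/d,\,1/2\}}$ | $\alpha\ge d/2$ is necessary and sufficient |

## 2 Background

### 2.1 Definitions

The $C^\alpha$ norm on $[0,1]^d$ bounds all derivatives of order at most $\lceil\alpha\rceil-1$, together with the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Fix $B\ge20$.

**Definition 1.** Let $\alpha>0$, $\beta\in(0,\infty]$ and $\gamma\in[0,1]$. The class $\mathcal P(\alpha,\beta,\gamma)$ consists of the models (1) such that:

- $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$;
- $\|m\|_{C^\alpha}\le B$, $\|\sigma\|_{C^\beta}\le B$ and $\sigma\ge1/B$, where $\beta=\infty$ means that $\sigma$ is a constant in $[1/B,B]$;
- $\mathbb E\exp(\varepsilon^2/B)\le2$, and $\mathbb P(\varepsilon\in I)\le B|I|^\gamma$ for all intervals $I$ of positive length.

The condition on intervals is vacuous when $\gamma=0$. It says that the error density is bounded when $\gamma=1$.

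We observe $n$ independent copies of $(X,Y)$ and set
$$L=\log n,\qquad \rho_0=\frac{(1+\gamma)\alpha}{d+\gamma\alpha},\qquad \rho=\min\Big\{\rho_0,\ \frac{\beta}{2\beta+d}\Big\}.$$
The last fraction equals $1/2$ when $\beta=\infty$. Estimators and the positive constants $c,C$ may depend on $d,\alpha,\beta,\gamma,B$. Statements hold for all sufficiently large $n$. *With high probability* means with probability $1-O(n^{-10})$, uniformly over the class.

### 2.2 Related Work

The closest results concern the variance. Wang et al. [2] and Cai et al. [3] obtained the exponent $\min\{2\alpha/d,\beta/(2\beta+d)\}$ on a regular grid. Shen et al. [4] showed that a random design helps: for a constant variance and $d=1$, the exponent becomes $\min\{4\alpha/(4\alpha+1),1/2\}$. Aronow and Lopatto [5] recently studied a constant variance under rough random designs. Our lower bound uses random bumps with few observations per bump, as in [4], and Lemma 2 adapts the difference estimators of [2, 3].

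Other authors estimate the error distribution or its functionals at rate $n^{-1/2}$ from residuals, given enough regularity [6, 7]. Immer et al. [8] prove consistency for Gaussian HNMs with correctly specified features. We know of no earlier minimax rate for the MAD with a rough mean and an unknown error distribution.

We borrow three further ideas. Modulating a band-limited envelope gives different functions with the same autocorrelations up to any fixed order [9]; our two error densities are a Gaussian version of that example. Section 4.2 uses regression by dependence minimization [10]. Section 4.3 is inspired by Stefanski's use of complex numbers to cancel Gaussian measurement error [11].

## 3 Lower Bounds

### 3.1 Arbitrary Estimators

**Theorem 1.** *For all $d,\alpha,\beta,\gamma$, every $x_0\in[0,1]^d$ and every estimator $\hat\sigma$,*
$$\sup_{\mathcal P(\alpha,\beta,\gamma)}\mathbb E|\hat\sigma(x_0)-\sigma(x_0)|\ \ge\ c\big(n^{-\rho_0}L^{-3}+n^{-\beta/(2\beta+d)}\big).$$
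*The first term persists when $X$ is uniform, $\sigma$ is constant, and the error has one of two known symmetric, positive, analytic densities depending on $n$.*

Longer proofs appear in the Supplementary Materials. The construction starts from the standard Gaussian density $\phi$ and adds a ripple of either sign:
$$q_\pm(z)=\frac{\phi(z)(1\pm\cos\lambda z)}{1\pm e^{-\lambda^2/2}}.$$
The variances of $q_+$ and $q_-$ differ by an amount exponentially small in $\lambda^2$. Their MADs differ by order $\lambda^{-2}$, because $|z|$ has a corner. The next lemma shows that a random mean hides the sign from a whole group of observations, even if they all share the same mean.

**Lemma 1.** *Let $\Psi$ be a $k\times M$ matrix whose rows sum to one. Let $\theta\sim N(0,\frac23I_M)$, and let $Z\in\mathbb R^k$ be independent of $\theta$ with i.i.d. coordinates. The laws of $\Psi\theta+Z$ under coordinate densities $q_+$ and $q_-$ have total variation distance at most $2^{k+1}\omega$, where $\omega=\exp\big(-\lambda^2/(3(k+M))\big)$.*

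*Proof.* Put $y=\Psi\theta+Z$ and take expectations under the reference law $Z\sim N(0,I_k)$. Before normalization, the two likelihood ratios of $y$ are
$$\mathbb E\Big[\prod_j(1\pm\cos\lambda Z_j)\,\Big|\,y\Big]=\sum_{v\in\{-1,0,1\}^k}(\pm\tfrac12)^{\|v\|_1}\,\mathbb E[e^{i\lambda v\cdot Z}\mid y].$$
The absolute coefficients sum to $2^k$, and terms with even $\|v\|_1$ agree.

If $\|v\|_1$ is odd, then $|\mathbf 1\cdot v|\ge1$. Since $\Psi\mathbf 1=\mathbf 1$, every $a\in\mathbb R^k$ satisfies
$$1\le|\mathbf 1\cdot(v-a)+\mathbf 1\cdot\Psi^{\top}a|^2\le(k+M)\big(\|v-a\|^2+\|\Psi^{\top}a\|^2\big).$$
Gaussian conditioning now gives
$$\operatorname{Var}(v\cdot Z\mid y)=\min_a\Big(\|v-a\|^2+\tfrac23\|\Psi^{\top}a\|^2\Big)\ge\frac2{3(k+M)}.$$
The conditional expectation in each odd term therefore has modulus at most $\omega$. The unnormalized laws are thus within $2^{k+1}\omega$ in $L^1$. Normalizing changes each by $|(1\pm e^{-\lambda^2/2})^k-1|\le2^k\omega$. ∎

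### 3.2 Held-Out Absolute Residuals

The second regression of Partial-Out targets the expected absolute residual of a fitted mean. This target is biased.

**Proposition 1.** *Let $X$ be uniform and $\sigma=1$. Fit $\hat m$ on $n$ observations, and set $b(\hat m)=\mathbb E|Y-\hat m(X)|-1$ for a new observation $(X,Y)$.*

1. *If $\hat m$ is linear in the responses, then $b(\hat m)\ge cn^{-\alpha/(2\alpha+d)}$ for some such model in $\mathcal P(\alpha,\infty,0)$.*
2. *For any $\hat m$, we have $b(\hat m)\ge cn^{-2\alpha/(2\alpha+d)}$ for some such model in $\mathcal P(\alpha,\infty,1)$.*

*Proof.* Under Gaussian errors of fixed variance, the minimax $L^1$ risk for $m$ is at least $cn^{-\alpha/(2\alpha+d)}$ [12].

For (1), take $\varepsilon=SG$ with independent $S\sim\text{Bernoulli}(1/2)$ and $G\sim N(0,2\pi)$. Then $\mathbb E|\varepsilon+t|-1\ge|t|/2$. By linearity and Jensen's inequality over the $S_i$, the $L^1$ risk of $\hat m$ is at least its risk under the Gaussian errors $G_i/2$.

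For (2), take Gaussian $\varepsilon$, so that $\mathbb E|\varepsilon+t|-1\ge c\min(t^2,1)$. Apply the minimax bound to $\hat m$ clipped to $[-B,B]$, and use Jensen's inequality. ∎

Part (1) covers least squares splines whose basis is chosen independently of the responses. The two exponents are strictly below the corresponding values $\alpha/d$ and $2\alpha/(d+\alpha)$ of $\rho_0$.

## 4 Attaining the Lower Bound

**Theorem 2.** *Suppose that $\gamma=0$, or $\alpha\le1$, or $d\le2+\gamma$. Then some estimator satisfies*
$$\sup_{\mathcal P(\alpha,\beta,\gamma)}\mathbb E\|\hat\sigma-\sigma\|_\infty\le CL^4n^{-\rho}.$$

The estimator has a fixed number of stages. Each uses its own subsample of size proportional to $n$.

### 4.1 Reduction to One Constant

Let $s=\sigma\sqrt{\mathbb E\varepsilon^2}$ denote the conditional SD.

**Lemma 2.** *For all $d,\alpha,\beta,\gamma$, there is an estimator $\hat s\ge1/B$ with $\|\hat s\|_{C^\beta}\le C$ such that, with high probability,*
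$$\|\hat s-s\|_\infty\le Cr,\qquad r=(L/n)^{2\alpha/d}+(L^2/n)^{\beta/(2\beta+d)}.$$

We always have $\rho_0<2\alpha/d$. Theorem 1 and Lemma 2 therefore separate the MAD from the SD by a power of $n$ whenever $\rho_0<\beta/(2\beta+d)$.

Decreasing $\alpha$ enlarges the class, up to a change in $B$. We may replace $\alpha$ by $\min(\alpha,\beta,d/(2+\gamma))$ without changing $\rho$. We thus assume $\alpha\le\beta$, and two cases of Theorem 2 remain: $\gamma=0$ with $\alpha\le d/2$, and $\alpha\le1$.

Condition on an $\hat s$ satisfying Lemma 2, and divide the remaining responses by it:
$$\tilde Y=Y/\hat s(X)=f(X)+(1+\eta(X))E,\qquad E=\varepsilon/\sqrt{\mathbb E\varepsilon^2}.\tag{2}$$
Here $\|f\|_{C^\alpha}\le C$ and $\|\eta\|_\infty\le CLn^{-\rho}$. Put $\nu=L^2n^{-\rho}$. The sub-Gaussian tail gives, with high probability,
$$|\tilde Y_i-f(X_i)-E_i|\le\nu\quad\text{for all }i.\tag{3}$$
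Since $\sigma=\kappa s$ with $\kappa=\mathbb E|E|\in[0,1]$, it remains to estimate $\kappa$.

### 4.2 Errors of Unrestricted Shape

Absolute residuals are most biased when the errors concentrate near zero. The same concentration makes a misplaced mean easy to detect. We exploit this by fitting a mean whose residuals look independent of $X$ at every scale.

Consider dyadic cubes $Q$ with $n|Q|\ge CL$, and set $u_Q=C\sqrt{L/(n|Q|)}$. For a candidate $\hat f$, let $F_Q$ be the empirical distribution function of its residuals in $Q$. Choose any $\hat f$ obeying the same $C^\alpha$ bound as $f$ such that
$$F_Q(t-2\nu)\le F_{Q'}(t)+2u_Q\tag{4}$$
for all $t$ and all such cubes $Q,Q'$ of equal size. Take $\hat f=0$ if none exists. Let $\hat\kappa$ be the MAD of the residuals about their average on a new subsample, clipped to $[0,1]$.

**Lemma 3.** *If $\gamma=0$ and $\alpha\le d/2$, then $\mathbb E|\hat\kappa-\kappa|\le C\nu$ under (2).*

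*Proof.* Let $G$ be the distribution function of $E$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with high probability the empirical distribution function of the $E_i$ in every $Q$ is within $u_Q$ of $G$. Together with (3), this shows that $f$ satisfies (4). We work on this event.

Put $\Delta=f-\hat f$ and $D=\max\Delta-\min\Delta$. Given $\hat f$, the variable $W=\Delta(X)-\mathbb E\Delta(X)$ is centered, independent of $E$ and bounded by $D$. Averaging over $W$ leaves $|E|$ unchanged when $|E|>D$, so
$$0\le\mathbb E|E+W|-\kappa\le D\,\mathbb P(|E|\le D).\tag{5}$$
Moreover, $\hat\kappa$ estimates $\mathbb E|E+W|$ with expected error at most $C(n^{-1/2}+\|\eta\|_\infty)\le C\nu$. We may therefore assume $D\ge C'\nu$ for a large $C'$. In particular, $D\ge C'(L/n)^{\alpha/d}$.

The function $\Delta$ varies by at most $D/4$ on cubes of side $cD^{1/\alpha}$. This is immediate for $\alpha\le1$. For $\alpha>1$, Taylor approximation on a cube of side $b$ and equivalence of norms on polynomials give $\|\nabla\Delta\|_\infty\le C(D+b^\alpha)/b$, and we take $b=\min(1,D^{1/\alpha})$.

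Choose dyadic cubes $Q,Q'$ of this order of size containing a minimizer and a maximizer of $\Delta$, respectively. Then (3) and (4) imply
$$G(t-\min\Delta-D/4-3\nu)\le G(t-\max\Delta+D/4+\nu)+4u_Q.$$
The first argument exceeds the second by $D/2-4\nu\ge D/4$. Every interval $(t,t+D/4]$ thus has probability at most $4u_Q$. The right side of (5) is at most
$$CD^{1-d/(2\alpha)}\sqrt{L/n}\le C(L/n)^{\alpha/d}\le C\nu,$$
because the exponent of $D$ is nonpositive. ∎

### 4.3 Errors with Bounded Concentration

Proposition 1 shows that a better real-valued fit cannot make held-out absolute residuals reach the exponent $\rho_0$ when $\gamma=1$. We instead use a complex-valued fit whose sampling noise nearly cancels inside analytic functions.

**Lemma 4.** *For every $J\ge1$, there are $c_1,\dots,c_J\in\mathbb C$ with $\sum c_j=1$ and $\sum|c_j|\le5$ such that, for all bounded i.i.d. real variables $U_1,\dots,U_J$,*
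$$\mathbb E\Big(\sum_jc_jU_j-\mathbb EU_1\Big)^p=0,\qquad p=1,\dots,J.$$

*Proof.* We use the classical factorization $\sum_{p\le J}z^p/p!=\prod_j(1+c_jz)$. Its logarithm is $z+O(z^{J+1})$, so $\sum c_j=1$ and $\sum c_j^p=0$ for $2\le p\le J$. The first $J$ cumulants of $\sum c_j(U_j-\mathbb EU_1)$ therefore vanish, and so do its first $J$ moments.

For $|z|\le J/5$, the polynomial differs from $e^z$ by at most $(e/5)^J<e^{-J/5}\le|e^z|$. It has no zeros there, so $|c_j|\le5/J$. ∎

We split the absolute value into analytic pieces, one for each dyadic scale. If the error distribution has little structure at a scale, we discard that piece. Otherwise, we use the structure as a landmark to locate $f$ within small cells. Lemma 4 then cancels the noise of these local estimates.

**Lemma 5.** *If $\alpha\le1$, then some estimator $\hat\kappa\in[0,1]$ satisfies $\mathbb E|\hat\kappa-\kappa|\le CL^2\nu$ under (2).*

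*Proof of Theorem 2.* Take $\hat\sigma=\hat\kappa\hat s$ and apply Lemmas 2, 3 and 5. ∎

## 5 Conclusion

We determined the minimax exponent of the conditional MAD over Hölder HNMs with sub-Gaussian errors of unrestricted shape. Absolute residuals from a linear smoother can be improved by a power of $n$ when the mean is rough, but no estimator then matches the accuracy available for the SD.

The additional difficulty lies in one constant. Rescaling an error term by a constant changes neither its independence relations nor its Shapley value. Our bound therefore limits the estimation of $\sigma$ as defined in [1], and an algorithm that only ranks root causes can avoid this constant by normalizing with the SD.

Several questions remain. We have not matched the lower bound when $\gamma>0$, $\alpha>1$ and $d>2+\gamma$ hold together. The logarithmic factors are not sharp. Finally, our estimators use the class parameters, and we have not studied their computation or empirical performance.

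## References

1. Strobl EV, Lasko TA. Identifying patient-specific root causes with the heteroscedastic noise model. arXiv:2205.13085; 2022.
2. Wang L, Brown LD, Cai TT, Levine M. Effect of mean on variance function estimation in nonparametric regression. Annals of Statistics. 2008;36.
3. Cai TT, Levine M, Wang L. Variance function estimation in multivariate nonparametric regression with fixed design. Journal of Multivariate Analysis. 2009;100.
4. Shen Y, Gao C, Witten D, Han F. Optimal estimation of variance in nonparametric regression with random design. Annals of Statistics. 2020;48.
5. Aronow PM, Lopatto P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170; 2026.
6. Akritas MG, Van Keilegom I. Non-parametric estimation of the residual distribution. Scandinavian Journal of Statistics. 2001;28.
7. Müller UU, Schick A, Wefelmeyer W. Estimating linear functionals of the error distribution in nonparametric regression. Journal of Statistical Planning and Inference. 2004;119.
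8. Immer A, Schultheiss C, Vogt JE, Schölkopf B, Bühlmann P, Marx A. On the identifiability and estimation of causal location-scale noise models. ICML; 2023.
9. Yellott JI, Iverson GJ. Uniqueness properties of higher-order autocorrelation functions. Journal of the Optical Society of America A. 1992;9.
10. Mooij J, Janzing D, Peters J, Schölkopf B. Regression by dependence minimization and its application to causal inference in additive noise models. ICML; 2009.
11. Stefanski LA. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics: Theory and Methods. 1989;18.
12. Stone CJ. Optimal global rates of convergence for nonparametric regression. Annals of Statistics. 1982;10.

## Supplementary Materials

### Proof of Theorem 1

The second term is classical. Take uniform $X$, $m=0$ and Gaussian errors. Compare $\sigma=1$ with a smooth bump of height $cb^\beta$ and width $b=n^{-1/(2\beta+d)}$ added at $x_0$. When $\beta=\infty$, compare with $\sigma=1+cn^{-1/2}$ instead. The Kullback–Leibler divergence between the samples is $O(c^2)$, so the two-point inequality applies.

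For the first term, we construct two indistinguishable mixtures with different MADs.

**Construction.** Let $X$ be uniform. For a small $c_1$ and a large $C_1$, define $h,\tau,w,\lambda$ by
$$\tau=c_1h^\alpha/\sqrt L,\qquad w=\tau^\gamma/2,\qquad nwh^d=e^{-2}4^{-d},\qquad\lambda=C_1L.$$
Both $h$ and $\tau$ tend to zero polynomially, $h^{-d}\le Cn$, and
$$\tau\ge cn^{-\alpha/(d+\gamma\alpha)}L^{-1/2}.\tag{6}$$

Take a smooth $\psi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to one. Put $\psi_j(x)=\psi(x/h-j)$, keeping the $O(h^{-d})$ functions whose supports meet the unit cube. Draw
$$m=\sum_j\theta_j\psi_j,\qquad\theta_j\sim N(0,2\tau^2)\text{ independently}.$$
With probability $1-o(1)$, all $|\theta_j|\le3\tau\sqrt L$. Then $\|m\|_{C^\alpha}\le Cc_1\le B$.

Under hypothesis $\pm$, give $\sigma\varepsilon$ the density
$$g_\pm(u)=(1-w)\phi(u)+\frac w\tau q_\pm(u/\tau),\qquad\sigma_\pm=\int|u|g_\pm(u)\,du.$$
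These densities are symmetric, positive and analytic. For large $n$ we have $\sigma_\pm\in[0.39,1]$, and the sub-Gaussian condition holds because $B\ge20$. Also,
$$\int_Ig_\pm\le\min(1,|I|)+w\min(1,|I|/\tau)\le2|I|^\gamma.$$
Since $\sigma_\pm\le1$, the same bound holds for $\varepsilon$. Both priors thus put mass $1-o(1)$ on the class.

**Separation.** Two integrations by parts and the Riemann–Lebesgue lemma give
$$\int|z|\phi(z)\cos(\lambda z)\,dz=-(2\phi(0)+o(1))\lambda^{-2}.$$
By (6),
$$|\sigma_+-\sigma_-|\ge cw\tau/\lambda^2\ge cn^{-\rho_0}L^{-3}.\tag{7}$$

**The design.** Label each observation *wide* or *narrow* according to whether its error comes from the first or second component of $g_\pm$. Reveal the labels. Their joint law with the covariates is the same under both hypotheses. Join two narrow points if they lie in the support of a common $\psi_j$. With probability $1-o(1)$:

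- (a) every support contains at most $\tau^{-2}$ points;
- (b) every component of narrow points has fewer than $k_0=\lceil3L\rceil$ members.

Property (a) follows from the Chernoff bound, since each expected count is $O(1/w)=O(1/\tau)$. For (b), the expected number of trees on $k_0$ narrow points is at most
$$\binom n{k_0}k_0^{k_0-2}w^{k_0}(4h)^{d(k_0-1)}\le en\,(e4^dnwh^d)^{k_0-1}=o(1).$$
Condition on covariates and labels satisfying (a) and (b).

**Wide observations.** Let $\Psi_0=(\psi_j(X_i))$ have one row for each wide point. Its entries are nonnegative, its row sums are one and its column sums are at most $\tau^{-2}$. Hence $\tau^2\Psi_0\Psi_0^\top\preceq I$.

We can therefore represent the wide noise vector as $\Psi_0\zeta+\zeta'$, where $\zeta\sim N(0,\tau^2I)$ and $\zeta'$ is an independent Gaussian vector. Reveal $\theta+\zeta$ and $\zeta'$. They determine the wide responses and have the same law under both hypotheses. Moreover,
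$$\theta=\tfrac23(\theta+\zeta)+\tau\theta',$$
where $\theta'\sim N(0,\frac23I)$ is independent of everything revealed.

**Narrow observations.** Subtract the revealed part of the mean and divide by $\tau$. Different components use disjoint coefficients, so they are independent. Each has the form of Lemma 1 with $k\le k_0$ and $M\le2^dk_0$. Summing over components bounds the total variation distance by
$$n\,2^{k_0+1}\exp\Big(-\frac{C_1^2L^2}{3(1+2^d)k_0}\Big),$$
which is $o(1)$ for large $C_1$.

The two mixtures are thus at distance $o(1)$. Any estimator misses by at least $|\sigma_+-\sigma_-|/2$ with probability at least $1/2-o(1)$ under some model in the class. Equation (7) completes the proof. ∎

### Proof of Lemma 2

Partition the cube into blocks of side $b\asymp(L^2/n)^{1/(2\beta+d)}$. When $\beta=\infty$, use one block and read "polynomial of degree less than $\beta$" as "constant". Subdivide the blocks into cells $Q$ with centers $x_Q$ and side $h\asymp(CL/n)^{1/d}$. Note that $h/b\to0$.

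Let $M$ be the dimension of the polynomials of degree less than $\alpha$. With high probability, each cell contains at least $M+1$ points. Given the covariates, choose a unit vector $(u_{Qi})$ on $M+1$ points of $Q$ that annihilates these polynomials. The variables $Z_Q=(\sum_iu_{Qi}Y_i)^2$ are conditionally independent and uniformly sub-exponential. Their conditional means are
$$\sum_iu_{Qi}^2s^2(X_i)+O(h^{2\alpha}).$$

Each block has order $nb^d/L$ cells. Bernstein's inequality, applied to a polynomial basis, shows that with high probability $v=s^2$ satisfies
$$\Big|\operatorname{avg}_{Q\subset\text{block}}P(x_Q)\Big(Z_Q-\sum_iu_{Qi}^2v(X_i)\Big)\Big|\le Cr\|P\|\tag{8}$$
for every block and every polynomial $P$ of degree less than $\beta$. Here $\|P\|$ is the supremum on the block.

Choose any $\hat v\ge B^{-2}$ with $\|\hat v\|_{C^\beta}\le C$ satisfying (8), or $\hat v=1$ if none exists. On a given block, let $P$ be the Taylor polynomial of $\hat v-s^2$. The remainder is $O(r)$, and $P$ varies by $O(\|P\|h/b)$ within each cell. Subtracting the two instances of (8) and using equivalence of norms on polynomials gives
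$$c\|P\|^2\le\operatorname{avg}_QP(x_Q)^2\le C(r+\|P\|h/b)\|P\|.$$
Hence $\|P\|\le Cr$, and $\hat s=\sqrt{\hat v}$ has the stated properties. ∎

### Proof of Lemma 5

**Step 1: Decomposition.** Take a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(2^j\xi)=1$ for $\xi>0$. Put $\chi_0(\xi)=\sum_{j\ge0}\chi(2^j\xi)$ and
$$k(y)=\frac2\pi\int_0^\infty\chi(\xi)\frac{\cos\xi y}{\xi^2}d\xi,\qquad K_1(y)=\frac2\pi\int_0^\infty\chi_0(\xi)\frac{1-\cos\xi y}{\xi^2}d\xi.$$
For $\delta=1/2,1/4,\dots$, set $K_\delta(y)=-\delta k(y/\delta)$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\xi^{-2}d\xi$ gives
$$|y|=k(0)+\sum_{\delta\le1}K_\delta(y).$$

The functions $k$ and $K_1''$ are Fourier transforms of smooth, compactly supported functions. Each $K_\delta$ is therefore entire. It is also Lipschitz, uniformly in $\delta$, on any strip $|\operatorname{Im}y|\le C\delta$.

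The scales below $1/n$ contribute $O(1/n)$. It thus suffices to estimate each of the $O(L)$ remaining terms with expected error $CL\nu$. We clip the final sum to $[0,1]$, so failures of high probability events are negligible.

Fix $\delta$, and write $K=K_\delta$ and $H(z)=\mathbb EK(E+z)$. Our target is $H(0)$. Put $J=\lceil L\rceil$.

**Step 2: Cancelling the noise of local estimates.** Partition the cube into cells $Q$ of side $h$. Suppose that we have independent real variables $U_{Q1},\dots,U_{QJ}$ over all cells, identically distributed within each cell. Suppose also that, for some $b\in\mathbb R$ and all $Q$ and $x\in Q$,
$$|U_{Qj}-f(x)-b|\le C_0\delta,\qquad|\mathbb EU_{Qj}-f(x)-b|\le\zeta\le C_0\delta.\tag{9}$$
Set $V_Q=\sum_jc_jU_{Qj}$ with the weights of Lemma 4. On a new subsample, form the residuals $R_i=\tilde Y_i-V_{Q(X_i)}$, their average $\bar R$, and
$$\hat T=\operatorname{avg}_iK(R_i-\bar R).$$
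We claim that, if $|H|\le A'\le C$ on the disc $|z|\le50C_0\delta$, then
$$\mathbb E|\hat T-H(0)|\le C\big(A'\zeta^2/\delta^2+A'h^{d/2}+\nu\big).\tag{10}$$
The real part of $\hat T$, which we use as the estimate, then satisfies the same bound.

To prove (10), put $W_Q=V_Q-\mathbb EU_{Q1}$, $p_Q=\mathbb P(X\in Q)\le Bh^d$ and $\bar W=\sum_Qp_QW_Q$. Let $g(x)$ be $f(x)-\mathbb EU_{Q(x)1}$ centered so that $\mathbb Eg(X)=0$. Then $|W_Q|\le10C_0\delta$ and $|g|\le2\zeta$.

Given the $U_{Qj}$, a residual minus its expectation equals
$$(1+\eta(X))E+g(X)-W_{Q(X)}+\bar W.$$
Since $K$ is Lipschitz on the relevant strip, $\hat T$ is within $C(n^{-1/2}+\|\eta\|_\infty)$ in mean of
$$\mathbb E_XH\big(g(X)-W_{Q(X)}+\bar W\big).$$
All arguments lie in $|z|\le22C_0\delta$. There, Cauchy's estimates give $|H'|\le CA'/\delta$ and $|H''|\le CA'/\delta^2$. We make four replacements.

1. Delete $\bar W$. This costs $CA'h^{d/2}$, since $\mathbb E|\bar W|^2\le C\delta^2h^d$.
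2. Replace the result by its expectation. It is a sum of independent terms bounded by $p_QA'$, so this also costs $CA'h^{d/2}$.
3. Replace $\mathbb EH(g(x)-W_Q)$ by $H(g(x))$. The Taylor terms of orders $1,\dots,J$ vanish by Lemma 4, and the remainder is at most $CA'4^{-J}\le C/n$.
4. Replace $\mathbb EH(g(X))$ by $H(0)$. The linear term vanishes, so this costs $CA'\zeta^2/\delta^2$.

This proves (10).

We will compute the $U_{Qj}$ from the first $J$ groups of $N$ observations in each cell, where $h^d\asymp L^2N/n$. Every cell has enough observations with high probability. By imagining that sampling continues indefinitely, we may treat all groups as independent samples from their cells. We write $f_Q$ for the value of $f$ at the center of $Q$. Since $\alpha\le1$, we have $|f-f_Q|\le Ch^\alpha$ on $Q$.

**Step 3: The scale $\delta=1$.** Take $N=\lceil L^2\rceil$, and let $U_{Qj}$ be the average response of its group. For the analysis, replace it by $f_Q$ if it is more than one away from $f_Q$. With high probability, no replacement occurs. Then (9) holds with $b=0$ and $\zeta=C(h^\alpha+1/n)$. Since $h^d\asymp L^4/n$ and $\rho\le\min(2\alpha/d,1/2)$, the bound (10) is $O(\nu)$.

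**Step 4: Measuring the signal at a scale $\delta<1$.** Let $A=\sup_{\mathbb R}|H|$. The rapid decay of $k$ and its derivatives, together with $\mathbb P(E\in I)\le C|I|^\gamma$, gives
$$A\le C_2\delta^{1+\gamma},\qquad|\delta^jK^{(j)}|\le C\delta,\qquad\mathbb E|\delta^jK^{(j)}(E+t)|^2\le C\delta^{2+\gamma}\tag{11}$$
for real arguments and $j=0,1,2$. The spectrum of $H$ lies in $1/(2\delta)\le|\xi|\le2/\delta$. Convolution with rescaled Schwartz kernels therefore gives
$$\sup_{\mathbb R}|H'|\asymp A/\delta,\qquad\sup_{\mathbb R}|H''|\le CA/\delta^2,\qquad\sup_{|z|\le50C_0\delta}|H|\le CA.\tag{12}$$

We do not know $A$, so we try the values $a=2^iL\nu\le C_2\delta^{1+\gamma}$ for $i\ge0$. For each, set
$$N=\lceil L^2\delta^{2+\gamma}/a^2\rceil,\qquad\Lambda=na^2\delta^{d/\alpha-2-\gamma}/L^4.$$
Then $h^\alpha/\delta\asymp\Lambda^{-\alpha/d}$. Using first $\rho\le1/2$ and then $\rho\le\rho_0$,
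$$a\Lambda^{-\rho}=(L^4/n)^\rho a^{1-2\rho}\delta^{\rho(2+\gamma-d/\alpha)}\le C(L^4/n)^\rho\delta^{1+\gamma-\rho(\gamma+d/\alpha)}\le C\nu.\tag{13}$$
Since $a\ge L\nu$, it follows that $\Lambda\to\infty$ and $h^\alpha=o(\delta)$, uniformly in $a$ and $\delta$.

For a group in cell $Q$, define
$$\hat H(t)=\operatorname{avg}_iK(\tilde Y_i+t),\qquad H^\circ(t)=\operatorname{avg}_iK(E_i+t).$$
With high probability, for $j=0,1$ and all real $t$,
$$\delta^j|(H^\circ)^{(j)}(t)-H^{(j)}(t)|\le Ca/\sqrt L,\tag{14}$$
$$\delta^j|\hat H^{(j)}(t-f_Q)-(H^\circ)^{(j)}(t)|\le C\big((a+A)h^\alpha/\delta+\nu\big).\tag{15}$$

Inequality (14) is Bernstein's inequality with (11). For (15), first use (3) to replace $\tilde Y_i$ by $f(X_i)+E_i$, at a cost of $C\nu$. The remaining summands have means $O(Ah^\alpha/\delta)$, sizes $O(h^\alpha)$ and second moments $O(h^{2\alpha}\delta^\gamma)$, so Bernstein's inequality applies again. A grid of polynomial size gives uniformity in $t$, because the functions are Lipschitz and, with high probability, negligible for $|t|>n$.

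In particular,
$$\delta^j|\hat H^{(j)}(t-f_Q)-H^{(j)}(t)|=o(a+A),\qquad j=0,1.\tag{16}$$

On a pilot subsample, compute $\hat H$ from one group in a corner cell $Q_0$ for each $a$. Select the largest $a$ with $\sup|\hat H|\ge a$. If there is none, then (11) and (16) give $A\le CL\nu$, and we estimate $H(0)$ by zero. Otherwise, they give $a/2\le A\le3a$.

**Step 5: Following a landmark.** For the selected $a$, let $t_0$ maximize the pilot's $|\hat H'|$, and put $\ell=\hat H(t_0)$. Condition on the pilot and write $t_*=t_0+f_{Q_0}$. By (12) and (16),
$$|H(t_*)-\ell|=o(A),\qquad|H'|\ge cA/\delta\ \text{ on }I=[t_*-2c_3\delta,\ t_*+2c_3\delta],$$
where $c_3>0$ is a constant.

Now take the groups of a new subsample. By (16), each equation $\hat H(T)=\ell$ has exactly one root with $T+f_Q\in I$, and this root satisfies $T+f_Q=t_*+o(\delta)$.

We can find these roots without knowing $f$. In $Q_0$, take the root nearest $t_0$. Then move through adjacent cells, always taking the root nearest one found in the preceding cell. This selects the stated root because $f_Q$ changes by $o(\delta)$ between adjacent cells. Set $U_{Qj}=-T$.

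For the analysis, define $T$ directly as the unique root with $T+f_Q\in I$, and as $t_*-f_Q$ if there is no unique such root. These versions are independent across groups, and they all equal the computed ones with high probability.

Likewise, let $T^\circ$ be the unique root of $H^\circ=\ell$ in $I$, with default value $t_*$. Its distribution is the same in every cell, because $E$ is independent of $X$. By (14), $|(H^\circ)'|\ge cA/\delta$ on $I$. Then (15) gives, with high probability,
$$|T+f_Q-T^\circ|\le C(h^\alpha+\delta\nu/A).$$
The left side is always $O(\delta)$, so the same bound holds in expectation. Thus (9) holds with $b=-\mathbb ET^\circ$ and $\zeta=C(h^\alpha+\delta\nu/A)$.

By (12), we may apply (10) with $A'=CA$. The expected error is at most
$$C\big(a\Lambda^{-2\alpha/d}+\nu^2/a+L^2n^{-1/2}+\nu\big)\le C\nu,$$
where we used (13) and $\rho\le2\alpha/d$. Every scale therefore costs at most $CL\nu$, and summing over the $O(L)$ scales proves the lemma. ∎
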